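# Diameter-Free Black-Box Approaches for Multi-Player Dueling and Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who face the same bandit problem and communicate over a graph would like to divide the regret of one learner among themselves. Existing black-box reductions add a cost that grows with the diameter of the graph and with the number of actions. We remove both costs, up to logarithmic factors, for every finite-action problem that is closed under mixtures and has noisy feedback. Any single-player regret bound $R(n)$ with $R(n)/\sqrt n$ nondecreasing becomes a bound of $\tilde O(1+R(MT)/M)$ for each of $M\le T$ players, on every connected graph. For arbitrary $M$, $T$ and regret growth, we determine the optimal regret of each such problem on the worst graph. For dueling bandits with a Condorcet winner, an efficient version gives every player its minimax regret on every graph, again up to logarithmic factors. The algorithm follows a leader that revises its estimates of past decisions as reports arrive from farther away.

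## 1 INTRODUCTION

In a cooperative multi-armed bandit (MAB), $M$ players act for $T$ rounds and exchange messages along the edges of a graph. If one learner has minimax regret $R^*(n)$ over $n$ plays, the best the players can hope for is $R^*(MT)/M$ each. The single learner, however, sees every outcome before its next choice, while news in a graph of diameter $D$ can be $D$ rounds old.

Raveh, Honda and Sugiyama (2025) introduced this problem for dueling bandits (Yue et al., 2012), motivated by the distributed collection of human preferences. Their Follow Your Leader reduction is optimal as $T\to\infty$. Its non-leading terms grow like $MD$ and at least like $MK^2$, where $K$ is the number of arms. They asked for the tight non-leading terms, in both dueling bandits and MAB, and for a black-box method in which the players explore together.

The queuing reduction of Howson et al. (2024) shares exploration, at an additive cost per player of up to the diameter times the number of actions. This is prohibitive when the actions are the policies of a large class. Barnea et al. (2025) removed the diameter for unstructured MAB. They proved an upper bound of $\tilde O(\sqrt{KT/M}+K)$ and a lower bound of $\Omega(\sqrt{KT/M}+\sqrt K)$. Their argument uses the slowly changing active set of successive elimination, whereas a general learner may change its behavior after every observation.

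We show that a diameter-free guarantee follows from the mere existence of a good single-player algorithm. We require that mixtures of possible environments are possible and that the feedback has bounded likelihood ratios. The losses need not be observed. Our contributions are:

- We give a black-box reduction with polylogarithmic dependence on the number of actions and no diameter term. For regret curves growing at least like $\sqrt n$, it gives linear speedup on every connected graph up to $M=T$.
- For each problem in this class, we determine the optimal individual regret on the worst connected graph, up to logarithms and an additive polylogarithmic term. We also show that closure under mixtures cannot be dropped.
- For Condorcet dueling bandits and MAB, we determine the minimax regret of each player and of the group, for every graph and all $K,M,T$. This answers the minimax form of the question of Raveh et al., up to logarithms.

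Section 2 sets up the model and Section 3 gives lower bounds. Section 4 analyzes one leader with its followers, and Section 5 contains the main theorem. Section 6 concludes. Earlier work and implementation costs are discussed in Appendices A and B, and Appendices C–E contain the proofs.

## 2 PROBLEM FORMULATION

There are finitely many actions $a$ and signals $y$. An *environment* $\theta$ specifies losses $\ell_\theta(a)\in[0,1]$ and signal distributions $P_\theta(\cdot\mid a)$. A *problem* is a known set $\Theta$ of environments. Write
$$\ell^*_\theta=\min_a\ell_\theta(a),\qquad r_\theta(a)=\ell_\theta(a)-\ell_\theta^*,$$
and extend $\ell_\theta$ and $r_\theta$ linearly to distributions over actions. The single-player minimax regret is
$$R^*(n)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\sum_{\tau=1}^n r_\theta(a_\tau).$$
It is nondecreasing in $n$.

The players occupy a known connected graph with distance $d(\cdot,\cdot)$ and face the same unknown $\theta$. In round $t$, player $m$ chooses $a_m(t)$, receives a fresh signal from $P_\theta(\cdot\mid a_m(t))$, and sends messages to its neighbors. Information from round $t$ can therefore be used at distance $d\ge1$ in round $t+d$. The individual and group regrets are
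$$\mathcal R_m(T)=\mathbb E_\theta\sum_{t=1}^T r_\theta(a_m(t)),\qquad \mathcal R(T)=\sum_m\mathcal R_m(T).$$
For a positive integer $t$, let $V_m(t)$ be the number of players at distance less than $t$ from $m$. Connectivity gives $V_m(t)\ge t\wedge M$, where $\wedge$ denotes the minimum.

We treat two settings. The first is general.

**Assumption 2.1.** There are $K\ge2$ actions, and:

(a) $\Theta$ is a compact convex set of pairs $(\ell_\theta,P_\theta)$;

(b) for some $\kappa\ge1$, we have $P_\theta(y\mid a)\le\kappa P_{\theta'}(y\mid a)$ for all $\theta,\theta'\in\Theta$ and all $a,y$.

Part (a) holds for MAB, linear bandits, Borda dueling bandits and finite partial monitoring. It also holds for contextual bandits with a known context distribution, where the actions are the policies of a finite class. A binary signal satisfies (b) with $\kappa=3$ once it is replaced by a fair coin with probability $1/2$. In that case $R^*$ refers to the randomized problem. For the bandit examples just listed, this changes the standard regret bounds only by a constant factor.

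The second setting is the *dueling bandit with a Condorcet winner* (CW), which is not closed under mixtures. An action is a pair $(i,j)\in[K]^2$, and the signal is Bernoulli with mean $q_{ij}=1-q_{ji}$. Put $\Delta_{ij}=q_{ij}-1/2$. An unknown arm $i^*$ satisfies $\Delta_{i^*j}>0$ for all $j\ne i^*$, and
$$r_\theta(i,j)=(\Delta_{i^*i}+\Delta_{i^*j})/2.$$
No noise condition is imposed in this setting.

Throughout, $\Lambda=\lceil10\log_2(KMT)\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\Lambda$ and $\kappa$.

## 3 FINITE-TIME LOWER BOUNDS

The first $t$ decisions of player $m$ depend on at most $tV_m(t)$ plays. For problems with square-root regret, this suggests the quantity
$$\Psi_m(\Gamma)=\max_{1\le t\le T}\ \min\left\{t,\sqrt{\frac{\Gamma t}{V_m(t)}}\right\},\qquad \Gamma\ge1.$$
Since $V_m(1)=1$, we have $\Psi_m(\Gamma)\ge1$.

**Theorem 3.1.** *The following hold for every graph and every algorithm.*

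*(a) In every problem,*
$$\max_m\sup_\theta\mathcal R_m(T)\ \ge\ \max\left\{\frac{R^*(MT)}M,\ \max_{m,\,t\le T}\frac{R^*(tV_m(t))}{2V_m(t)}\right\}.$$

*(b) In CW dueling bandits and in Bernoulli MAB,*
$$\sup_\theta\mathcal R_m(T)\ge\frac{\Psi_m(K)}{64}\quad\text{for each }m,\qquad\quad \sup_\theta\mathcal R(T)\ge\frac1{64\Lambda}\sum_m\Psi_m(K).$$

These bounds only count samples. They ignore that the samples were chosen using stale information, which in some problems is the larger obstacle.

**Theorem 3.2.** *For every integer $L\ge2$ there is a problem with $\mathrm{poly}(L)$ actions, satisfying Assumption 2.1(b) with $\kappa=3$, that has the following property. For $M=T=L$ we have $R^*(MT)/M=O(\log^2L)$, but every player has worst-case regret at least $T/2$, even on the complete graph.*

Both theorems are proved in Appendix C. The next two sections show how closure under mixtures removes this obstacle.

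## 4 FOLLOW YOUR LEADER WITH REPLAYS

The leader accesses the problem through a *scoring rule*. This maps each distribution $x$ on $[K]$ to a distribution $p$ on actions and real functions $g_1(a,y),\ldots,g_K(a,y)$. Let $\mathbb E_{p,\theta}$ denote expectation over $a\sim p$ and $y\sim P_\theta(\cdot\mid a)$, and write $\mu_i=\mathbb E_{p,\theta}\,g_i$.

**Assumption 4.1.** The rule is *$(\sigma,\epsilon)$-valid* for $\theta$, where $\sigma,\epsilon\ge0$. This means that there is $i^*\in[K]$ such that, for every $x$:

(a) $\mathbb E_{p,\theta}\,g_i^2\le\sigma^2$ and $\mu_i\ge-1$ for all $i$;

(b) $\sum_i x_i\mu_i\le\epsilon$;

(c) $\mu_{i^*}\ge r_\theta(p)$ whenever $x_{i^*}\ge1/(6K)$.

Algorithm 1 makes $S$ steps of $4\rho$ rounds each. The *team* of the leader $c$ consists of the players at distance less than $\rho S$ from it. Every team member replays each step when the instruction reaches it.

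For $k\le S$, let $\mathcal D_{s,k}$ consist of the first $2\rho$ samples of step $s$ from each player at distance less than $k\rho$. Its size is
$$n_k=2\rho V_c(k\rho).$$
These samples reach the leader before step $s+k$ begins, because collection and the round trip take at most $2\rho+2k\rho\le4k\rho$ rounds. Let $\psi(z)=\max\{-1,\min\{z,1\}\}$.

---

**Algorithm 1: Follow Your Leader with Replays (FYLR)**

**Input:** leader $c$, positive integers $\rho,S$, step size $\eta$, a scoring rule and its parameter $\sigma$.

For $s=1,\ldots,S$:

1. For each $i\in[K]$ and $\lambda\in\{16\Lambda2^{-j}:j=0,\ldots,\Lambda\}$, the leader computes
$$\hat A^\lambda_s(i)=1+\frac1\lambda\sum_{s'<s}\ \sum_{(a,y)\in\mathcal D_{s',s-s'}}\psi\left(\frac{\lambda\eta\,u_{s'}(i)\,g_{s',i}(a,y)}{n_{s-s'}}\right),\qquad W_s(i)=\eta^2\sigma^2\sum_{s'<s}\frac{u_{s'}(i)^2}{n_{s-s'}}.$$
2. It sets
$$u_s(i)=\max\Big\{0,\ \max_\lambda\big[\hat A_s^\lambda(i)-\lambda W_s(i)-\Lambda/\lambda\big]\Big\}.$$
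3. It applies the rule to $x_s\propto u_s$ (uniform if $u_s=0$), obtains $p_s$ and $g_{s,1},\ldots,g_{s,K}$, and broadcasts $p_s$.
4. A team member at distance $d$ draws its actions independently from $p_s$ in rounds $4\rho(s-1)+d+1,\ldots,4\rho s+d$. It reports each action and signal.

**Output:** $\bar p=S^{-1}\sum_s p_s$.

---

**Theorem 4.2.** *Let Assumption 4.1 hold and let $S\le T$. Suppose that $V_c(k\rho)\ge vk/S$ for some $v>0$ and all $k\le S$. Put $N=v\rho S$. If*
$$\eta\le1,\qquad \eta\epsilon S\le1,\qquad 12\Lambda\eta\sigma S\le\sqrt N,\tag{1}$$
*then, with probability at least $1-1/(MT^2)$,*
$$\sum_{s=1}^S r_\theta(p_s)\le3\Lambda/\eta.$$

For the largest admissible $\eta$, the output satisfies $r_\theta(\bar p)=\tilde O(\epsilon+\sigma/\sqrt N+1/S)$. The leader attains this accuracy without ever waiting for its whole team.

**Proof Outline.** Each index $i$ has an unobserved wealth that changes by $\eta u_s(i)\mu_{s,i}$ in step $s$. The stake $u_s(i)$ is a lower confidence bound on this wealth, so no wealth becomes negative. By Assumption 4.1(b), the total wealth stays below $3K$.

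The leader re-estimates all past increments at every step. A step of age $k$ contributes variance of order $1/k$, so the errors accumulate as a harmonic sum. The stake of $i^*$ therefore stays above half its wealth, which then grows exponentially with the regret. The details are in Appendix D.

It remains to supply scoring rules. For duels, self-play suffices.

**Lemma 4.3.** *There is an explicit scoring rule that is $(\sqrt{2K},0)$-valid for every preference matrix with a CW.*

In the general setting, a rule can be extracted from the single-player regret guarantee.

**Lemma 4.4.** *Let Assumption 2.1 hold. Let $n\le MT$ be a positive integer and let $\hat p$ be a distribution on actions. Put $\epsilon=3\Lambda(R^*(n)+1)/n$, and let $\delta\ge\epsilon$. There is a scoring rule that is $(4\kappa\Lambda\delta\sqrt n,\ \epsilon)$-valid for every $\theta\in\Theta$ with $r_\theta(\hat p)\le\delta$.*

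**Proof Outline.** By minimax duality it suffices to handle a prior over environments. We simulate a single-player algorithm in the mean environment, which lies in $\Theta$. Two environments that this simulation cannot distinguish must share a good action. Repeated pairwise averaging extends this statement to the whole prior at a logarithmic cost. Normalized likelihood ratios then serve as scores.

## 5 A DIAMETER-FREE BLACK BOX ALGORITHM

Let $R=R^*$ under Assumption 2.1, and let $R(n)=\sqrt{Kn}$ for CW dueling bandits.

**Definition 5.1.** A number $\rho\ge1$ is *feasible* for player $m$ if, for every integer $t\in[\rho,T]$, there is a positive integer $v$ such that
$$R(vt)\le\rho v\qquad\text{and}\qquad V_m(\tau)\ge v\tau/t\quad\text{for all integers }\tau\in[\rho,t].\tag{2}$$
Let $\rho_m$ be the smallest feasible power of two.

The first condition says that $v$ perfectly coordinated players would pay at most $\rho$ each. The second says that the neighborhoods of $m$ reach $v$ players at no less than a linear pace. Any number above a feasible number is feasible, and so is any number above $T$. Hence $\rho_m\le2\rho$ for every feasible $\rho$, and $\rho_m\le2T$.

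Algorithm 2 runs FYLR on teams of growing radius. Set $H=(288\kappa\Lambda^3)^2$ in the general setting, and
$$\eta=\begin{cases}1/(12\Lambda H)&\text{under Assumption 2.1},\\ 1/(17\Lambda)&\text{for CW dueling bandits},\end{cases}\qquad\qquad \Xi=3\Lambda/\eta.$$

---

**Algorithm 2: Multi-Scale FYLR**

**Initialize:** each player $m$ holds an arbitrary distribution $\hat p_m$ on actions.

For $t=1,2,4,\ldots$ with $t\le T$, run the following phase for $\Lambda t$ rounds. Stop after round $T$.

1. Call $m$ *eligible* if no player $m'$ within distance $2t$ has $\rho_{m'}<\rho_m$. The leaders are a maximal set of eligible players with pairwise distances greater than $2t$.
2. A leader $c$ is *active* if $t>\Xi\rho_c$. It then takes $v$ from (2) and runs Algorithm 1 with $\rho=\rho_c$ and $S=t/\rho_c$. For duels it uses Lemma 4.3. Otherwise it uses Lemma 4.4 with $\hat p=\hat p_c$, $\delta=2\Xi/S$ and $n=\lfloor vt/H\rfloor$.
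3. In every round without an instruction, player $m$ draws from $\hat p_m$.
4. At the end of the phase, $m$ selects a nearest leader $c$ with $\rho_c\le\rho_m$. If $c$ is active, $m$ replaces $\hat p_m$ by the output of $c$.

---

**Theorem 5.2.** *On every connected graph, Algorithm 2 guarantees for all players $m$ and all environments that*
$$\mathcal R_m(T)\le\begin{cases}C\kappa^2\Lambda^{10}\rho_m&\text{under Assumption 2.1},\\ C\Lambda^4\rho_m&\text{for CW dueling bandits},\end{cases}$$
*where $C$ is an absolute constant.*

**Proof Outline.** Each phase halves the guaranteed error of every $\hat p_m$. The leader selection ensures that no player works for a leader whose value $\rho_c$ exceeds its own. Each phase then costs player $m$ at most $\tilde O(\rho_m)$. See Appendix E.

**Corollary 5.3.** *Let Assumption 2.1 hold in (a)–(c).*

*(a) Define*
$$\Phi=\max_{t\le T}\frac{R^*\big(t\,(t\wedge M)\big)}{t\wedge M}.$$
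*On every connected graph, all players attain $\mathcal R_m(T)=\tilde O(1+\Phi)$. On the path, every algorithm leaves some player with worst-case regret at least $\Phi/2$.*

*(b) Suppose that $M\le T$ and $R^*\le\bar R$, with $\bar R(n)/\sqrt n$ nondecreasing. On every connected graph, all players attain*
$$\mathcal R_m(T)=\tilde O\big(1+\bar R(MT)/M\big).$$

*(c) If $R^*(n)\le\sqrt{\Gamma n}$ for all $n$, with $\Gamma\ge1$, then all players attain*
$$\mathcal R_m(T)=\tilde O(\Psi_m(\Gamma))=\tilde O\big(\sqrt{\Gamma T/M}+\sqrt\Gamma\big).$$

*(d) For CW dueling bandits and Bernoulli MAB on any connected graph, the minimax regret of player $m$ is $\tilde\Theta(\Psi_m(K))$, and the minimax group regret is $\tilde\Theta(\sum_m\Psi_m(K))$. One algorithm attains all these rates.*

Part (c) applies with $\Gamma=O(d\log K)$ to $d$-dimensional linear bandits with $K$ actions (Bubeck et al., 2012). It applies with $\Gamma=O(B\log K)$ to contextual bandits with $B$ arms, $K$ policies and a known context distribution (Auer et al., 2002). This includes maximizing the win rate against a reference policy from pairwise preferences. For Borda dueling bandits, part (b) turns the single-player bound of Saha et al. (2021) into $\tilde O(K^{1/3}T^{2/3}M^{-1/3})$.

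**Non-dominant Regret Term.** For duels, the term added to $\sqrt{KT/M}$ in $\Psi_m(K)$ depends on the neighborhood growth of the player. It has order $1$ on a complete graph, $\sqrt K$ on a long path, and $K^{1/(d+1)}$ on a large grid of fixed dimension $d$. The total is always capped at $T$.

*Remark 5.4.* Even an additive cost of $D$, with no factor for the actions, would be polynomially worse. On a path, $\sqrt{\Gamma T/M}+D=\Omega((\Gamma T)^{1/3})$ for every $M$. Part (c) gives $\tilde O(\sqrt\Gamma)$ once $M\ge T$.

## 6 CONCLUSION AND FUTURE WORK

For noisy problems that are closed under mixtures, the single-player minimax regret determines what cooperation achieves on the worst graph. For Condorcet dueling bandits, neighborhood growth determines the minimax regret of every player on every graph.

Our guarantees are minimax, and we have not optimized their logarithmic factors. They do not preserve the instance-dependent asymptotic constant attained by Raveh et al. (2025). The general reduction is information-theoretic, while the dueling algorithm runs in polynomial time. We do not know whether Assumption 2.1(b) can be removed.

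## A RELATED WORK

The closest results are those of Raveh et al. (2025), Howson et al. (2024) and Barnea et al. (2025). Howson et al. build on the queues of Joulani et al. (2013). Their group regret is at most the base algorithm's regret over $MT$ plays plus $3\sum_m d(c,m)\sum_a r_\theta(a)$. This needs no convexity and preserves instance-dependent bounds, so it can be better than ours on small graphs with few actions. The batched dueling algorithm of Agarwal et al. (2022) needs few updates but has a $K^2$ term. Cooperation against an adversary is studied by Cesa-Bianchi et al. (2016), Bar-On and Mansour (2019) and Qiu et al. (2026).

Followers who copy a leader appear in Bar-On and Mansour (2019) and Howson et al. (2024). The former also select leaders by the quality of their neighborhoods. Our wealth process is a variant of Prod (Cesa-Bianchi et al., 2007), and the truncation follows Catoni (2012). The dueling rule is a form of sparring (Ailon et al., 2014; Saha and Gaillard, 2022). What we add is to stake a lower confidence bound on a wealth whose entire history is re-estimated from late replays.

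Choosing a sampling distribution and estimator by minimax duality is the exploration-by-optimization method of Lattimore and Szepesvári (2020), Lattimore and György (2021) and Foster et al. (2022). Simulating an algorithm in a reference environment underlies the lower bounds of Foster et al. (2021) and Lattimore (2022). Foster et al. (2023) shrink a model class over epochs. Our averaging argument is in the spirit of Hyers and Ulam (1952), combined with Maurey's sampling argument. Lemma 4.4 differs from the usual information-ratio bounds in being linear in the statistical distance. This is what gives every score the same second-moment bound.

## B COMPUTATION AND COMMUNICATION COST

The values $\rho_m$ and all leaders are computed in advance from the graph, $T$ and $R$. Followers only sample actions and forward messages. A message consists of action distributions or labeled action–signal pairs, and we impose no bandwidth limit.

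At each step, a leader evaluates $O(K\Lambda)$ sums over $O(MT)$ stored samples. The rule of Lemma 4.3 takes $O(K)$ arithmetic operations, so the dueling algorithm is polynomial in $K,M,T$. The rule of Lemma 4.4 solves a convex program with constraints indexed by $\Theta$. We make no claim about its running time.

## C LOWER BOUND PROOFS

### C.1 Proof for Theorem 3.1

Define the *cone* of $(m,t)$ as the set of plays $(m',\tau)$ with $\tau+d(m,m')\le t$. It involves $V=V_m(t)$ players and at most $tV$ plays, including the first $t$ plays of $m$. By the triangle inequality, a play in the cone depends only on earlier plays in the cone and on internal randomness. A single learner can therefore simulate the cone.

**(a)** Suppose that every player has regret at most $B$ in every environment. Simulating the whole network gives $R^*(MT)\le MB$.

A learner with $tV$ plays can instead simulate the cone, at expected cost at most $VB$. It then spends each remaining play on a uniformly chosen one of the $t$ actions of player $m$. Each such play has expected cost at most $B/t$. Hence $R^*(tV)\le2VB$.

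**(b)** Let $t$ attain the maximum in $\Psi_m(K)$ and put $n=tV_m(t)$. Let $\Delta$ be the largest integer power of two not exceeding $\frac18\min\{1,\sqrt{K/n}\}$. In environment $i$, arm $i$ beats each other arm with probability $1/2+\Delta$, and all other duels are fair. In the auxiliary environment $0$, all duels are fair. Let $\mathbb P_i$ be the law of the cone in environment $i$.

Each play involves at most two arms, and $\mathrm{KL}(\frac12,\frac12\pm\Delta)\le3\Delta^2$. The chain rule gives
$$\sum_{i=1}^K\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le6n\Delta^2.$$
Let $X_i$ be the fraction of the first $2t$ arms drawn by $m$ that equal $i$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_i\mathbb E_iX_i\le\frac1K+\sqrt{\frac{3n\Delta^2}K}\le\frac34.$$
The regret of $m$ in environment $i$ is at least $\Delta t(1-\mathbb E_iX_i)$. Its average over $i$ is thus at least $\Delta t/4\ge\Psi_m(K)/64$.

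As $m$ varies, $\Delta$ takes at most $\Lambda$ values. The players associated with one of these values account for at least a $1/\Lambda$ fraction of $\sum_m\Psi_m(K)$. Summing their average regrets proves the group bound.

For MAB, give arm $i$ mean $1/2+\Delta$ and all other arms mean $1/2$. The same argument applies with one arm per play. ∎

### C.2 Proof for Theorem 3.2

Let $k=\lceil\log_2(2L^2)\rceil$. An environment is a sequence $w_1,\ldots,w_L\in\{0,1\}^k$, and $w_0$ is the zero string. Actions are triples $(l,w,j)$ with $0\le l\le L$, $w\in\{0,1\}^k$ and $j\in[k]$. If $l<L$ and $w=w_l$, the signal is bit $j$ of $w_{l+1}$, flipped with probability $1/4$. Otherwise it is a fair coin. The loss is $0$ if $(l,w)=(L,w_L)$ and $1$ otherwise.

A single learner reads the strings in order, taking a majority of $O(\log L)$ signals for each bit. It finds $w_L$ with probability at least $1-L^{-2}$ in $O(L\log^2L)$ plays. Thus $R^*(L^2)=O(L\log^2L)$.

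For the network, draw the strings independently and uniformly. Call an action in round $t$ a *hit* if it has the form $(l,w_l,j)$ with $l\ge t$. Consider a modified process in which every action with $l\ge t$ in round $t$ returns a fair coin. The two processes can be coupled so that their actions agree up to and including the first hit.

In the modified process, the actions of round $t$ are independent of $w_t,\ldots,w_L$. The probability of any hit is therefore at most $L^22^{-k}\le1/2$. Without a hit, every player loses $1$ in all $L$ rounds. ∎

## D FOLLOW YOUR LEADER WITH REPLAYS PROOFS

### D.1 Proof for Theorem 4.2

Write $\mu_{s,i}=\mathbb E_{p_s,\theta}\,g_{s,i}$ and define the wealth
$$A_s(i)=1+\eta\sum_{s'<s}u_{s'}(i)\mu_{s',i}.$$

**Concentration.** We order the samples by their step, regardless of when they are drawn. Generate each sample from its own independent random seed, and let $\mathcal F_s$ be generated by the seeds of all steps before $s$. Then $u_s$, $p_s$ and $g_{s,i}$ are $\mathcal F_s$-measurable. Given $\mathcal F_s$, the samples of step $s$ are independent with law $p_s(a)P_\theta(y\mid a)$.

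For all real $z$ we have $e^{\psi(z)}\le1+z+z^2$. This is standard for $|z|\le1$. The right side exceeds $3$ for $z>1$ and exceeds $1$ for $z<-1$. Since $\psi$ is odd, every square-integrable $Z$ satisfies
$$\mathbb Ee^{\pm\psi(Z)}\le\exp(\pm\mathbb EZ+\mathbb EZ^2).$$

Fix $s,i,\lambda$, and apply this conditionally to the summands of $\hat A_s^\lambda(i)$, one step at a time. The conditional means of the arguments of $\psi$ sum to $\lambda(A_s(i)-1)$. Their conditional second moments sum to at most $\lambda^2W_s(i)$. Hence
$$\mathbb E\exp\Big(\pm\lambda\big(\hat A_s^\lambda(i)-A_s(i)\big)-\lambda^2W_s(i)\Big)\le1.$$
By Markov's inequality and a union bound,
$$|\hat A_s^\lambda(i)-A_s(i)|\le\lambda W_s(i)+\Lambda/\lambda\qquad\text{for all }s\le S,\ i,\ \lambda,\tag{3}$$
except with probability
$$2SK(\Lambda+1)e^{-\Lambda}\le2TK2^{-\Lambda}\le1/(MT^2).$$
Assume (3) from now on.

**Total wealth.** If $A_s(i)\ge0$, then (3) gives $0\le u_s(i)\le A_s(i)$. Since $\eta\le1$ and $\mu_{s,i}\ge-1$, it follows that $A_{s+1}(i)\ge0$. Both statements therefore hold for all $s$. By Assumption 4.1(b),
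$$\sum_iA_{s+1}(i)\le\sum_iA_s(i)+\eta\epsilon\sum_iu_s(i)\le(1+\eta\epsilon)\sum_iA_s(i).$$
As $\eta\epsilon S\le1$, we obtain
$$\sum_iA_s(i)\le3K\qquad\text{for all }s\le S+1.\tag{4}$$

**Wealth of $i^*$.** We omit the argument $i^*$ and prove by induction on $s$ that
$$u_s\ge A_s/2,\qquad A_{s+1}\ge A_s\big(1+\eta\,r_\theta(p_s)/2\big).\tag{5}$$
Suppose that (5) holds for all earlier steps. Then $1\le A_s\le3K$, and $u_{s'}\le A_{s'}\le A_s$ for $s'<s$. The growth hypothesis gives $n_k\ge2\rho vk/S=2Nk/S^2$, so
$$\sum_{k\le S}\frac1{n_k}\le\frac{S^2(1+\log S)}{2N}\le\frac{S^2\Lambda}N.$$
Together with (1), this yields
$$W_s\le\frac{\eta^2\sigma^2S^2\Lambda}{N}A_s^2\le\frac{A_s^2}{144\Lambda}.$$

The grid contains a value $\lambda\in(8\Lambda/A_s,\,16\Lambda/A_s]$. For this value, $\lambda W_s+\Lambda/\lambda\le A_s/4$. By (3),
$$u_s\ge A_s-2(\lambda W_s+\Lambda/\lambda)\ge A_s/2.$$
By (4), $x_s(i^*)\ge1/(6K)$. Assumption 4.1(c) then gives $\mu_{s,i^*}\ge r_\theta(p_s)\ge0$, which completes the induction.

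Finally, $\log(1+z)\ge2z/3$ on $[0,1/2]$. Combining (4) and (5),
$$\frac\eta3\sum_{s=1}^S r_\theta(p_s)\le\log A_{S+1}\le\log(3K)\le\Lambda.\qquad∎$$

### D.2 Proof for Lemma 4.3

Let $I=\{i:x_i\ge1/(6K)\}$, which is nonempty, and let $x'$ be $x$ conditioned on $I$. Draw both arms independently from $x'$. For a duel $(a,b)$ with outcome $y$, set
$$g_i=\frac{\mathbf 1\{a=i\}(y-1/2)}{x_i'}\quad(i\in I),\qquad g_i=0\quad(i\notin I).$$
For $i\in I$ we have $\mathbb Eg_i^2=1/(4x_i')\le2K$ and $\mu_i=\sum_jx_j'\Delta_{ij}\ge-1/2$. The sum $\sum_ix_i\mu_i$ is a multiple of $\sum_{i,j}x_i'x_j'\Delta_{ij}$, which vanishes by antisymmetry. If the CW $i^*$ lies in $I$, then $\mu_{i^*}=\sum_jx_j'\Delta_{i^*j}=r_\theta(p)$. ∎

### D.3 Proof for Lemma 4.4

Let $\Theta'=\{\theta\in\Theta:r_\theta(\hat p)\le\delta\}$. This set is compact and convex, because $\theta\mapsto r_\theta(\hat p)$ is continuous and convex. If it is empty, any rule will do. By Assumption 2.1(b), the set of possible signals for an action is the same in all environments. We discard the impossible signals.

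**Step 1: a bound for every prior.** Let $\theta_1,\ldots,\theta_K\in\Theta'$, let $\nu$ be a distribution on $[K]$, and put $\bar\theta=\sum_i\nu_i\theta_i$. Fix an $n$-play algorithm whose worst-case regret is at most $B=R^*(n)+1$. Let $\mathbb P_\theta$ be the law of its transcript, and let $p$ be its expected empirical action distribution under $\bar\theta$. Then $r_{\bar\theta}(p)\le B/n$. Define the seminorm
$$\|\theta-\bar\theta\|^2=\sum_ap(a)\sum_y\frac{(P_\theta(y\mid a)-P_{\bar\theta}(y\mid a))^2}{P_{\bar\theta}(y\mid a)},$$
and put
$$\chi=\sum_i\nu_i\|\theta_i-\bar\theta\|,\qquad\beta=\Lambda\delta\sqrt{2\kappa n}.$$
We claim that
$$\sum_i\nu_i\,r_{\theta_i}(p)\le\epsilon+\beta\chi.\tag{6}$$

For $\theta,\theta'\in\Theta'$, define
$$J(\theta,\theta')=\ell^*_{(\theta+\theta')/2}-\frac{\ell^*_\theta+\ell^*_{\theta'}}2=\min_a\frac{r_\theta(a)+r_{\theta'}(a)}2.$$
Averaging over $a\sim\hat p$ shows that $0\le J\le\delta$. On every transcript, the regrets measured in $\theta$ and in $\theta'$ are nonnegative and sum to at least $2nJ$. Integrating against $\min(\mathbb P_\theta,\mathbb P_{\theta'})$ gives
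$$2B\ge2nJ\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\big).$$

The chain rule, the bound of KL divergence by chi-square divergence, and $P_\theta\ge P_{\bar\theta}/\kappa$ give
$$\mathrm{KL}(\mathbb P_{\bar\theta},\mathbb P_\theta)\le\kappa n\|\theta-\bar\theta\|^2.$$
By Pinsker's inequality and the triangle inequality,
$$J(\theta,\theta')\le\frac Bn+\delta\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac Bn+\delta\sqrt{\frac{\kappa n}2}\big(\|\theta-\bar\theta\|+\|\theta'-\bar\theta\|\big).\tag{7}$$

Let $\xi_k$ be the average of $2^k$ independent draws of $\theta_i$ with $i\sim\nu$. Then $\xi_k\in\Theta'$ and $\mathbb E\|\xi_k-\bar\theta\|\le\chi$. The variable $\xi_{k+1}$ is the midpoint of two independent copies of $\xi_k$. Thus (7) implies
$$\mathbb E\ell^*_{\xi_{k+1}}-\mathbb E\ell^*_{\xi_k}\le B/n+\delta\sqrt{2\kappa n}\,\chi.$$
Hoeffding's maximal inequality and $2^\Lambda\ge n^2\log K$ give
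$$\ell^*_{\bar\theta}-\mathbb E\ell^*_{\xi_\Lambda}\le\mathbb E\max_a\big(\ell_{\bar\theta}(a)-\ell_{\xi_\Lambda}(a)\big)\le\sqrt{\frac{\log K}{2^{\Lambda+1}}}\le\frac1n.$$
Telescoping over $k=0,\ldots,\Lambda-1$, we find
$$\sum_i\nu_ir_{\theta_i}(p)=r_{\bar\theta}(p)+\ell^*_{\bar\theta}-\mathbb E\ell^*_{\xi_0}\le\frac{(\Lambda+1)B+1}n+\beta\chi.$$
This proves (6).

**Step 2: duality.** Fix the input $x$ of the rule. Consider pairs $(p,f)$, with $f=(f_1,\ldots,f_K)$, such that
$$\sum_ix_if_i\equiv0,\qquad \mathbb E_{p,\theta}f_i^2\le4\kappa\beta^2\quad\text{for all }i\text{ and }\theta\in\Theta'.\tag{8}$$
Use the coordinates $p$ and $h_i(a,y)=p(a)f_i(a,y)$, taking $f_i=0$ where $p(a)=0$. The second moment becomes $\sum_{a,y}P_\theta(y\mid a)h_i(a,y)^2/p(a)$, with $0/0=0$ and $z/0=\infty$ for $z>0$. This function is convex and lower semicontinuous. The pairs satisfying (8) therefore form a compact convex set.

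An opponent chooses $\nu$ and $\theta_1,\ldots,\theta_K\in\Theta'$, and the payoff is
$$F=\sum_i\nu_i\big[\ell_{\theta_i}(p)-\ell_{\theta_i}(i)-\mathbb E_{p,\theta_i}f_i\big].$$
In the coordinates $(\nu_i,\nu_i\theta_i)_{i\le K}$, the opponent's choices also form a compact convex set, and $F$ is affine in each side's choice. For such a game on compact convex subsets of Euclidean spaces, $\min\max F=\max\min F$ (Sion, 1958).

Given the opponent's choice, take $p$ from Step 1 and define
$$z_i(a,y)=\frac1{\|\theta_i-\bar\theta\|}\left(\frac{P_{\theta_i}(y\mid a)}{P_{\bar\theta}(y\mid a)}-1\right),\qquad \bar z=\sum_jx_jz_j,\qquad f_i=\beta(z_i-\bar z).$$
If the seminorm vanishes, set $z_i=0$. Direct calculation gives
$$\mathbb E_{p,\bar\theta}z_i=0,\qquad\mathbb E_{p,\bar\theta}z_i^2\le1,\qquad\mathbb E_{p,\theta_i}z_i=\|\theta_i-\bar\theta\|.$$
By Assumption 2.1(b), $\mathbb E_{p,\theta}z_i^2\le\kappa$ for every $\theta$. The triangle inequality in $L^2$ then gives (8). Moreover,
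$$\sum_i\nu_i\mathbb E_{p,\theta_i}\bar z=\mathbb E_{p,\bar\theta}\bar z=0.$$
Hence $F\le\sum_i\nu_ir_{\theta_i}(p)-\beta\chi\le\epsilon$, by (6).

By the minimax equality, a single pair $(p,f)$ satisfies (8) and
$$\mathbb E_{p,\theta}f_i+\epsilon\ge\ell_\theta(p)-\ell_\theta(i)\qquad\text{for all }i\text{ and }\theta\in\Theta'.$$
Set $g_i=f_i+\epsilon$. Then $\mu_i\ge-1$, $\sum_ix_i\mu_i=\epsilon$, and $\mu_{i^*}\ge r_\theta(p)$ for an optimal action $i^*$. Finally,
$$\big(\mathbb E_{p,\theta}\,g_i^2\big)^{1/2}\le2\beta\sqrt\kappa+\epsilon\le2\sqrt2\,\kappa\Lambda\delta\sqrt n+\delta\le4\kappa\Lambda\delta\sqrt n.\qquad∎$$

## E DIAMETER-FREE BLACK BOX ALGORITHM PROOFS

### E.1 Proof for Theorem 5.2

There are at most $\log_2T+1$ phases, and together they cover at least $T$ rounds. Regret is nonnegative, so we may bound the regret of the completed phases.

**Geometry of a phase.** Teams have radius less than $t$ and leaders are more than $2t$ apart, so the teams are disjoint. Since a leader $c$ is eligible, every member $m$ of its team has $\rho_m\ge\rho_c$.

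From an ineligible player, one can move a distance of at most $2t$ to a player whose value of $\rho$ is at most half as large. Starting at any $m$, at most $\log_2(2T)$ such moves reach an eligible player $m'$. By maximality, some leader $c$ is within distance $2t$ of $m'$. Its eligibility gives $\rho_c\le\rho_{m'}\le\rho_m$.

The leader required in line 4 therefore exists within distance $2t(\log_2T+2)$. Its output is ready after $4t$ rounds and reaches $m$ within the $\Lambda t$ rounds of the phase. All replays finish within $5t$ rounds.

**Parameters of an active leader.** Both $t$ and $\rho_c<t$ are powers of two, so $S$ is an integer. By (2), $V_c(k\rho_c)\ge vk/S$ for $k\le S$. In particular $v\le M$, and $N=vt\le MT$. We now verify (1).

For duels, (2) gives $\sqrt{KN}\le\rho_cv=N/S$. Hence $\sigma S=\sqrt{2K}\,S\le\sqrt{2N}$. Since $\epsilon=0$ and $12\sqrt2<17$, condition (1) holds.

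Under Assumption 2.1, we have $N\ge t>\Xi\ge H$. Thus $n\ge1$ and $N/(2H)\le n\le N/H$. Also $R^*(n)+1\le R^*(N)+1\le2\rho_cv$. It follows that
$$\epsilon\le\frac{3\Lambda\cdot2\rho_cv\cdot2H}{vt}=\frac{12\Lambda H}S=\frac1{\eta S}\le\delta.$$
So Lemma 4.4 applies and $\eta\epsilon S\le1$. Using $\delta=6\Lambda/(\eta S)$ and $\sigma=4\kappa\Lambda\delta\sqrt n$,
$$12\Lambda\eta\sigma S=288\kappa\Lambda^3\sqrt n=\sqrt{Hn}\le\sqrt N.$$
Thus (1) holds here too.

**Induction over phases.** We claim that, unless an application of Theorem 4.2 fails, every player ends phase $t$ with
$$r_\theta(\hat p_m)\le\Xi\rho_m/t.\tag{9}$$
At the start of phase $t$ we have $r_\theta(\hat p_m)\le2\Xi\rho_m/t$. This is trivial for $t=1$ and follows from the previous phase otherwise. For an active leader it reads $r_\theta(\hat p_c)\le\delta$, so its scoring rule is valid.

Theorem 4.2, applied conditionally on the earlier phases, gives $\sum_sr_\theta(p_s)\le\Xi$. Hence $r_\theta(\bar p)\le\Xi\rho_c/t$. This proves (9) for each player that selects an active leader. If $m$ selects an inactive leader $c$, then $t\le\Xi\rho_c\le\Xi\rho_m$, and (9) is trivial.

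There are at most $MT$ runs of Algorithm 1. A union bound over the first failing run shows that all succeed with probability at least $1-1/T$.

**Regret.** The quantity $\mathcal R_m(T)$ is the expected sum of $r_\theta$ over the distributions that $m$ plays. On the success event, its rounds without instructions in phase $t$ contribute at most
$$\Lambda t\cdot2\Xi\rho_m/t=2\Lambda\Xi\rho_m.$$
Its rounds in the team of a leader $c$ contribute at most
$$4\rho_c\sum_sr_\theta(p_s)\le4\Xi\rho_m.$$
The failure event contributes at most $1$ in total. Summing over at most $\Lambda$ phases,
$$\mathcal R_m(T)\le3\Lambda^2\Xi\rho_m+1=9\Lambda^3\rho_m/\eta+1.$$
Substituting the two values of $\eta$ proves the theorem. ∎

### E.2 Proof for Corollary 5.3

**(a)** Take $\rho=\max\{1,\Phi\}$ and $v=t\wedge M$. The first condition in (2) follows from the definition of $\Phi$. For $\tau\le t$ we have $V_m(\tau)\ge\tau\wedge M\ge v\tau/t$, which is the second condition. An endpoint of the path has $V_m(t)=t\wedge M$, so Theorem 3.1(a) gives the lower bound.

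**(b)** For $t\le M\le T$,
$$\frac{R^*(t^2)}t\le\frac{\bar R(MT)}{\sqrt{MT}}\le\frac{\bar R(MT)}M.$$
For $M<t\le T$ we have $R^*(tM)/M\le\bar R(MT)/M$. Thus $\Phi\le\bar R(MT)/M$.

**(c)** We show that $\rho=2\Psi_m(\Gamma)$ is feasible. Take $v=\lceil\Gamma t/\rho^2\rceil$, so that $\sqrt{\Gamma vt}\le\rho v$. If $v=1$, the growth condition is trivial. Otherwise $v\le2\Gamma t/\rho^2$. For $\tau\in[\rho,t]$ we have $\tau>\Psi_m(\Gamma)$, so the definition of $\Psi_m$ forces $\Gamma\tau/V_m(\tau)\le\rho^2/4$. Therefore
$$V_m(\tau)\ge4\Gamma\tau/\rho^2\ge v\tau/t.$$
The second bound in (c) follows from $V_m(t)\ge t\wedge M$.

**(d)** For duels, the feasibility argument in (c) applies with $\Gamma=K$. For MAB, randomize the signals as in Section 2. The single-player regret is then $O(\sqrt{Kn\log K})$ (Auer et al., 2002), and (c) applies because $\Psi_m(bK)\le\sqrt b\,\Psi_m(K)$ for $b\ge1$. Summing over players gives the group bound. Theorem 3.1(b) supplies the matching lower bounds. ∎
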